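# The Sharp Regularization Threshold for Restricted Isometry Guarantees of Newton-Direction-Based ReLU-Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-direction-based ReLU-thresholding (NDRT) and its pursuit variant (NDRTP) are known to recover nonnegative sparse signals with any regularization parameter $\varepsilon>0$, provided that the measurement matrix has a small restricted isometry constant (RIC) and nearly equal singular values. We determine how far the second requirement can be relaxed. For extreme singular values $\sigma_m$ and $\sigma_1\ge1$, let $\kappa=(\sigma_1^2+\varepsilon)/(\max\{\sigma_m^2,1\}+\varepsilon)$. If $\kappa<3+2\sqrt2$, a sufficiently small RIC guarantees recovery by NDRTP with a suitable constant stepsize. For every larger $\kappa$, there are matrices with arbitrarily small RIC on which NDRTP, started at zero, fails under every stepsize rule. The failure affects every nonnegative signal whose support consists of exactly $k$ indices from a fixed half of the coordinates. For constant stepsizes, arbitrary initial points, $k\ge2$ and $\sigma_m^2\ge2$, we determine the critical RIC of NDRTP within a factor of five. For stepsizes up to $\sigma_m^2+\varepsilon$, we determine that of NDRT exactly.

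## 1 Introduction

Nonnegative sparse signal recovery asks for a vector $x\in\mathbb R^n$ with $x\ge0$ and at most $k$ nonzero entries, given the measurements
$$y=Ax+e,$$
where $A\in\mathbb R^{m\times n}$, $m\le n$, and $e$ is noise. Thresholding methods alternate a descent step for $\frac12\|y-Ax\|_2^2$ with a selection of $k$ entries. When the step follows the gradient, a bound on the restricted isometry constant $\delta_{3k}$ is enough for recovery. Examples are $\delta_{3k}<1/\sqrt3$ for hard thresholding pursuit [3] and $\delta_{3k}<(\sqrt5-1)/2$ for iterative hard thresholding [4].

Meng and Zhao [2] replaced the gradient by the regularized Newton direction $(A^\top A+\varepsilon I)^{-1}A^\top(y-Ax)$. Their guarantees require $\varepsilon>\sigma_1^2$, where $\sigma_1$ and $\sigma_m$ denote the largest and smallest singular values of $A$. For a widely spread spectrum they require $\varepsilon$ of order $\sigma_1^4$.

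Bian, Sun, Zhao, Zhou and Meng [1] combined this direction with the rectified linear unit (ReLU), obtaining NDRT and NDRTP. Their analysis permits every $\varepsilon>0$, but assumes
$$\delta_{3k}+\sigma_1^2-\sigma_m^2<c_0,\qquad \sigma_m^2+\frac{\sigma_m^2}{\sigma_1^2}\varepsilon\le\lambda\le\sigma_m^2+\varepsilon. \tag{1}$$
Here $\lambda$ is the stepsize, $c_0=(\sqrt5-1)/2$ for NDRT, and $c_0=1/\sqrt3$ for NDRTP. Thus one analysis needs heavy regularization, and the other needs $AA^\top$ to be almost a multiple of the identity. This raises the question of which restriction on $\varepsilon$ and the spectrum is actually necessary.

To our knowledge, this question has not been answered. Later papers [5, 6] give sufficient conditions for other search directions. Arias-Castro and Eldar [7] showed that whitening changes the RIC little when $AA^\top$ is close to a multiple of the identity. Lee, Bresler and Junge [8] analyzed pursuits that select indices with a second matrix, under a biorthogonality hypothesis. Preconditioning is known to be harmful for some Lasso instances [9], and Liu and Barber [10] found sharp limits for gradient-based thresholding in terms of a restricted condition number. In our main counterexamples the restricted condition number is arbitrarily close to one, so the failure is caused by the Newton direction itself.

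Let $1\le\ell\le L$, and consider the matrices with $\max\{\sigma_m^2,1\}\ge\ell$ and $\sigma_1^2\le L$. Our contributions are as follows.

- **A sharp threshold.** For this class, a small RIC guarantees recovery by NDRTP with a suitable stepsize if
$$\frac{L+\varepsilon}{\ell+\varepsilon}<3+2\sqrt2,\qquad\text{that is,}\qquad \varepsilon>\frac{(\sqrt2-1)L-(\sqrt2+1)\ell}{2}. \tag{2}$$
If the inequality is strictly reversed, no RIC bound and no stepsize rule give such a guarantee, even from the zero initial point (Corollary 3.5 and Theorem 4.2). For $L\gg\ell$, the required regularization is therefore about $0.207L$. Theorem 4.4 shows that the corresponding threshold for signals of sparsity $s\le k$ is also sharp.

- **Failure on most supports.** Above the threshold, for any constant stepsize $\lambda\le\ell+\varepsilon$, our matrices defeat NDRTP started at zero on a fraction at least $1-k^2/n-\exp(-k/18)$ of all supports. This holds for all choices of the nonzero entries in $[1,2]$ (Theorem 4.2).

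- **The critical RIC.** For $\ell\ge2$, $k\ge2$ and arbitrary initial points, we determine the critical RIC of NDRTP within a factor of five at every constant stepsize (Theorem 4.5). For NDRT with $\lambda\le\ell+\varepsilon$, we determine it exactly (Theorems 3.1 and 4.6).

Section 2 collects the tools and recalls the algorithms. Section 3 proves the sufficient conditions, Section 4 constructs the matching counterexamples, and Section 5 concludes.

## 2 Preliminaries and Algorithms

### 2.1 Notation and basic inequalities

We write $\|\cdot\|$ for the Euclidean and spectral norms. For an index set $\Omega$ with complement $\overline\Omega$, the vector $v_\Omega$ agrees with $v$ on $\Omega$ and vanishes elsewhere, and $A_\Omega$ is the corresponding column submatrix. The ReLU of $v$ is its positive part $v^+$. The set $\mathcal L_k(v)$ consists of $k$ indices of largest magnitude, with ties broken arbitrarily, and $\mathcal H_k(v):=v_{\mathcal L_k(v)}$. Throughout, $S:=\operatorname{supp}(x)$.

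**Definition 2.1** (See [13]). The RIC $\delta_q=\delta_q(A)$ is the least $\delta\ge0$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $q$-sparse $v$.

In particular, if $|\Omega\cup\operatorname{supp}(v)|\le q$, then
$$\|A_\Omega\|\le\sqrt{1+\delta_q},\qquad \|((A^\top A-I)v)_\Omega\|\le\delta_q\|v\|. \tag{3}$$

**Lemma 2.2** (See [1, Theorem 3.4]). *Let $y=Ax+e$ with $x$ nonnegative and $k$-sparse, and let $\delta_{2k}\le\delta<1$. If $|\Lambda|\le k$ and $z$ minimizes $\|y-Az\|$ over the nonnegative vectors supported in $\Lambda$, then*
$$\|x-z\|\le\frac{\|x_{\overline\Lambda}\|}{\sqrt{1-\delta^2}}+\frac{\sqrt{1+\delta}}{1-\delta}\|e\|.$$

**Lemma 2.3** (See [14, 15]). *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $\omega\ge1$, $N\ge3k$ and $N\ge C_\eta\,\omega k\log(N/k)$, then some $\Phi\in\mathbb R^{\lfloor N/\omega\rfloor\times N}$ satisfies $\Phi\Phi^\top=\omega I$ and $\delta_{3k}(\Phi)\le\eta$.*

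Indeed, let $V$ have $r=\lfloor N/\omega\rfloor$ uniformly random orthonormal rows. The concentration inequality of [15] and [14, Theorem 5.2] give $\delta_{3k}(\sqrt{N/r}\,V)\le\eta/2$ with positive probability. Since $1-\eta/2\le\omega r/N\le1$ for large $C_\eta$, we may take $\Phi=\sqrt\omega\,V$.

### 2.2 Algorithms

Put $W:=\lambda(AA^\top+\varepsilon I)^{-1}$ and $M:=A^\top WA$. Since $A^\top W=\lambda(A^\top A+\varepsilon I)^{-1}A^\top$, both algorithms of [1] first compute
$$u=x^{(p)}+A^\top W(y-Ax^{(p)}).$$

**NDRT** then sets $x^{(p+1)}=\mathcal H_k(u^+)$.

**NDRTP** sets $S^{(p+1)}=\mathcal L_k(u^+)$ and
$$x^{(p+1)}=\operatorname*{argmin}_z\{\|y-Az\|:\ \operatorname{supp}(z)\subseteq S^{(p+1)},\ z\ge0\}.$$

Given $0<\ell\le L$, we use the parameters
$$\alpha:=\frac{\lambda}{L+\varepsilon},\qquad \beta:=\frac{\lambda}{\ell+\varepsilon},\qquad w:=\frac{\alpha+\beta}2,\qquad \theta:=\frac{L-\ell}{L+\ell+2\varepsilon}. \tag{4}$$
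Thus $\alpha=w(1-\theta)$ and $\beta=w(1+\theta)$, and (2) is equivalent to $\theta<1/\sqrt2$.

The number $w$ is an effective stepsize. When $\ell=\sigma_m^2$ and $L=\sigma_1^2$, the Kantorovich inequality identifies $\theta$ as the sine of the largest angle through which $W$ turns a vector. Condition (2) then says that this angle is less than $45^\circ$.

## 3 Analysis of Algorithms

We begin with NDRT in the noiseless setting.

**Theorem 3.1.** *Let $0<\ell\le\sigma_m^2\le\sigma_1^2\le L$, $\delta_{3k}\le\delta<1$ and $0<\lambda\le\ell+\varepsilon$. Suppose that*
$$\frac{L+\varepsilon}{1-\delta}-\frac{\ell+\varepsilon}{1+\delta}<2\lambda. \tag{5}$$
*Then, for every nonnegative $k$-sparse $x$ and $y=Ax$, NDRT converges linearly to $x$ from every initial point.*

*Proof.* Put
$$a=\alpha(1-\delta),\qquad b=\beta(1+\delta),\qquad c=\frac{a+b}2,\qquad r=\frac{b-a}2.$$
Then $c\le1$, and (5) says that $r<ab$. Define $R>0$ by $R(1+R)=c^2$. We have $R<c$. Also $R<ab$, because $c^2=ab+r^2<ab(1+ab)$.

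Fix $p\ge1$, and let $\Omega$ be the union of the supports of $x$, $x^{(p)}$ and $x^{(p+1)}$. Write
$$h=x-x^{(p)},\qquad h'=x-x^{(p+1)},\qquad g=(Mh)_\Omega,\qquad v=(u-x^{(p+1)})_\Omega.$$
Then $v-h'=g-h$. Moreover $\|v\|\le\|g\|$, since $x^{(p+1)}$ is a nearest nonnegative $k$-sparse vector to $u$. The principal submatrix of $M$ on $\Omega$ has its spectrum in $[a,b]$, so $\|g-ch\|\le r\|h\|$.

Let $P=S\setminus\operatorname{supp}(x^{(p+1)})$. If $u_P^+\ne0$, then $x^{(p+1)}$ has at least $|P|$ nonzero entries outside $S$, each at least as large as every entry of $u_P^+$. Hence, in all cases,
$$\|h'\|^2\ge\|x_P\|^2+\|u_P^+\|^2.$$
Since $\langle v,h'\rangle=\langle u_P,x_P\rangle$ and $\|u_P^+\|\le\|v\|$, we obtain
$$2c\langle v,h'\rangle\le2c\|u_P^+\|\,\|x_P\|\le R\|x_P\|^2+(1+R)\|u_P^+\|^2\le R\|h'\|^2+\|v\|^2.$$
It follows that
$$
\begin{aligned}
(c-R)\|h'\|^2&\le c\|v-h'\|^2+(1-c)\|v\|^2\\
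&\le c\|g-h\|^2+(1-c)\|g\|^2\\
&=\|g-ch\|^2+(c-c^2)\|h\|^2\le(c-ab)\|h\|^2.
\end{aligned}
$$
The factor $(c-ab)/(c-R)$ is less than one. ∎

The analysis of NDRTP needs two lemmas. The first shows that singular values below one have almost no effect on the Newton step restricted to a sparse set.

**Lemma 3.2.** *Suppose that*
$$\delta_{3k}\le\delta<1,\qquad 0<\ell\le\max\{\sigma_m^2,1-\delta\},\qquad \sigma_1^2\le L. \tag{6}$$
*If $\operatorname{supp}(h)\subseteq\Omega$ and $|\Omega|\le3k$, then*
$$\|(A^\top(W-wI)Ah)_\Omega\|\le\sqrt{1+\delta}\;w\theta\,\|Ah\|.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $A_\Omega$. We have both $AA^\top\succeq\sigma_m^2I$ and $AA^\top\succeq A_\Omega A_\Omega^\top\succeq(1-\delta)\Pi$. Adding $\varepsilon I$ and inverting gives $\Pi W\Pi\preceq\beta\Pi$. Also $W\succeq\alpha I$. Thus $\|\Pi(W-wI)\Pi\|\le w\theta$. The claim follows from $A_\Omega^\top=A_\Omega^\top\Pi$, $Ah=\Pi Ah$ and (3). ∎

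The second lemma adapts a standard comparison from [3]. Similar gains from keeping more than $s$ entries appear in [16].

**Lemma 3.3.** *Let $v\ge0$ be $s$-sparse with $1\le s\le k$, and let $\Lambda=\mathcal L_k(u^+)$. Then*
$$\|v_{\overline\Lambda}\|\le\sqrt{1+s/k}\;\|(u-v)_{\Lambda\cup\operatorname{supp}(v)}\|.$$

*Proof.* Let $P=\operatorname{supp}(v)\setminus\Lambda$ and $Q=\Lambda\setminus\operatorname{supp}(v)$. Then $|Q|\ge k-s+|P|\ge(k/s)|P|$, so $\|u_P^+\|\le\sqrt{s/k}\,\|u_Q^+\|$. Therefore
$$\|v_P\|\le\|(u^+-v)_P\|+\sqrt{s/k}\,\|(u^+-v)_Q\|.$$
Now apply the Cauchy–Schwarz inequality and $|u_i^+-v_i|\le|u_i-v_i|$. ∎

The next proof follows the outline of [3, 1]. The main change is that $u$ is compared with a reweighted copy of $x$, which makes the argument effective for every stepsize.

**Theorem 3.4.** *Let $y=Ax+e$, where $x\ge0$ is $s$-sparse and $1\le s\le k$. Assume (6) and*
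$$\rho:=\frac{\sqrt{1+s/k}}{\min\{1,w\}}\left(\frac{\max\{1,w\}\,\delta}{\sqrt{1-\delta^2}}+(1+\delta)w\theta\right)<1. \tag{7}$$
*Then, from every initial point, NDRTP satisfies*
$$\|x^{(p)}-x\|\le\frac{\rho^{p-1}}{\sqrt{1-\delta^2}}\|x\|+\tau\|e\|,\qquad p\ge1,$$
*where $\tau$ depends only on $\delta$, $w$, $\rho$ and $\lambda/(\sigma_m^2+\varepsilon)$. If $e=0$, then $x^{(p)}=x$ after finitely many iterations.*

*Proof.* For $p\ge1$, put
$$h=x-x^{(p)},\qquad r=Ah+e,\qquad a_p=\|x_{\overline{S^{(p)}}}\|,\qquad \Omega=S\cup S^{(p)}\cup S^{(p+1)}.$$
Let $D$ be the diagonal matrix with entries $1$ on $\operatorname{supp}(x^{(p)})$ and $w$ elsewhere. By optimality of the pursuit step, $A^\top r$ vanishes on $\operatorname{supp}(x^{(p)})$. Hence $x^{(p)}+wA^\top r=D(x^{(p)}+A^\top r)$, which gives
$$u-Dx=D\big((A^\top A-I)h+A^\top e\big)+A^\top(W-wI)(Ah+e).$$
By (3) and Lemma 3.2,
$$\|(u-Dx)_\Omega\|\le\max\{1,w\}\,\delta\|h\|+\sqrt{1+\delta}\,w\theta\|Ah\|+\sqrt2\,(1+2w+\|W\|)\|e\|. \tag{8}$$
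The vector $x_{S^{(p)}}$ is feasible in the pursuit step, so $\|r\|\le\sqrt{1+\delta}\,a_p+\|e\|$. Together with Lemma 2.2, this yields
$$\|Ah\|\le\sqrt{1+\delta}\,a_p+2\|e\|,\qquad \|h\|\le\frac{a_p}{\sqrt{1-\delta^2}}+\frac{\sqrt{1+\delta}}{1-\delta}\|e\|. \tag{9}$$
Lemma 3.3 with $v=Dx$ gives
$$\min\{1,w\}\,a_{p+1}\le\sqrt{1+s/k}\,\|(u-Dx)_\Omega\|.$$
Inserting (8) and (9), we find $a_{p+1}\le\rho a_p+\tau'\|e\|$, where $\tau'$ depends only on $\delta$, $w$ and $\|W\|=\lambda/(\sigma_m^2+\varepsilon)$. The error bound follows from $a_1\le\|x\|$ and (9).

If $e=0$ and $x\neq0$, then eventually $a_p<\min_{i\in S}x_i$. This forces $a_p=0$, and hence $h=0$. ∎

**Corollary 3.5.** *Let $1\le\ell\le L$, $1\le s\le k$ and $0<\lambda\le\ell+\varepsilon$, and suppose that*
$$\theta<\sqrt{\frac{k}{k+s}}. \tag{10}$$
*There is $\delta>0$, depending only on $\ell,L,\varepsilon,\lambda$ and $s/k$, with the following property. If $\max\{\sigma_m^2,1\}\ge\ell$, $\sigma_1^2\le L$ and $\delta_{3k}\le\delta$, then NDRTP recovers every nonnegative $s$-sparse $x$ from $y=Ax$ and from every initial point.*

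*Proof.* Condition (6) holds with $(1-\delta)\ell$ in place of $\ell$. Since $w\le1$, the corresponding value of $\rho$ tends to $\theta\sqrt{1+s/k}<1$ as $\delta\to0$. ∎

**Remark 3.6.** For $\sigma_1\ge1$, conditions (5) and (7) are weaker than (1). Take $s=k$, $\delta=\delta_{3k}$, $\ell=\sigma_m^2$ and $L=\sigma_1^2$, and put $\xi=1-\ell/L$. Then (1) implies $\delta+\xi<c_0$ and $1-\xi\le\alpha\le\beta\le1$.

For NDRT, this gives $1/a-1/b<1/(1-c_0)-1/(1+c_0)=2$ in the notation of Theorem 3.1, which is (5). For NDRTP, the worst case is $\alpha=1-\xi$ and $\beta=1$, where (7) reads
$$\frac{\sqrt2\,\delta}{\sqrt{1-\delta^2}}+\frac{1+\sqrt2(1+\delta)}2\,\xi<1.$$
The left side is at most $\sqrt3(\delta+\xi)<1$.

## 4 Counterexamples

In this section the measurements are noiseless.

### 4.1 Two-rate measurement matrices

All our examples split the signal into two orthogonal channels and sample them at different rates. The restricted isometry constant is insensitive to the difference in rates, whereas the Newton direction gives more weight to the more densely sampled channel.

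Let $J\ne\pm I$ be a symmetric orthogonal $d\times d$ matrix. Let the rows of $U_\pm$ form an orthonormal basis of its $(\pm1)$-eigenspace. Fix $\gamma\in[0,1)$ with $1+\gamma\le\ell\le L$, and fix $\eta\in(0,1/2]$. For $N$ large enough, Lemma 2.3 provides matrices $\Phi_\pm$ with $N$ columns such that
$$\Phi_+\Phi_+^\top=\frac{\ell}{1+\gamma}I,\qquad \Phi_-\Phi_-^\top=\frac{L}{1-\gamma}I,\qquad \delta_{3k}(\Phi_\pm)\le\eta.$$
Define
$$A:=\begin{pmatrix}\sqrt{1+\gamma}\;\Phi_+\otimes U_+\\ \sqrt{1-\gamma}\;\Phi_-\otimes U_-\end{pmatrix}. \tag{11}$$
Its $n=dN$ columns form $N$ blocks of size $d$. We compare $A^\top A$ and $M$ with the block diagonal matrices
$$\Gamma:=I_N\otimes(I+\gamma J),\qquad G:=I_N\otimes w(I+\theta J)(I+\gamma J).$$

**Lemma 4.1.** *The matrix (11) has $\sigma_m^2=\ell$, $\sigma_1^2=L$ and $\delta_{3k}\le\gamma+(1+\gamma)\eta$. For all $\lambda,\varepsilon>0$, if $\Omega\cup\operatorname{supp}(h)$ meets at most $3k$ blocks, then*
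$$\|((A^\top A-\Gamma)h)_\Omega\|\le(1+\gamma)\eta\|h\|,\qquad \|((M-G)h)_\Omega\|\le(1+\gamma)\beta\eta\|h\|.$$

*Proof.* Since $U_+U_-^\top=0$, we have $AA^\top=\operatorname{diag}(\ell I,LI)$ and $W=\operatorname{diag}(\beta I,\alpha I)$. Put $E_\pm=(\Phi_\pm^\top\Phi_\pm-I)\otimes\frac12(I\pm J)$. Then
$$A^\top A-\Gamma=(1+\gamma)E_++(1-\gamma)E_-,\qquad M-G=\beta(1+\gamma)E_++\alpha(1-\gamma)E_-.$$
On a union of at most $3k$ blocks, the principal submatrices of $E_+$ and $E_-$ have norm at most $\eta$ and act on orthogonal subspaces. This proves both estimates. The RIC bound follows from $\|\Gamma-I\|=\gamma$. ∎

We record a consequence for $\gamma=0$ and NDRTP started at zero. Set
$$S^{(0)}:=\emptyset,\qquad h:=x-x^{(p)},\qquad z:=x_{\overline{S^{(p)}}}.$$
The vectors $z$ and $h-z$ have disjoint supports, and Lemma 2.2 gives $\|h\|\le\|z\|/\sqrt{1-\eta^2}$. Since $\|G\|=\beta$, it follows that
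$$\|h-z\|\le2\eta\|z\|,\qquad \|(Mh-Gz)_\Omega\|\le4\beta\eta\|z\|\le8w\eta\|z\| \tag{12}$$
whenever $\Omega\cup S\cup S^{(p)}$ meets at most $3k$ blocks.

We will repeatedly use
$$J_0:=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad \nu:=\frac\theta{\sqrt2}.$$

### 4.2 Failure above the threshold

By *arbitrary parameters* we mean that iteration $p$ may use any $\lambda_p>0$ and any $\varepsilon_p\in(0,\varepsilon]$, chosen even with knowledge of $x$. Decreasing $\varepsilon$ can only increase $\theta$.

**Theorem 4.2.** *Let $1\le\ell\le L$, $\theta>1/\sqrt2$, $\delta>0$ and $k\ge1$. For part (b), also fix $0<\lambda\le\ell+\varepsilon$. There is a constant $C$, depending only on $\delta$, $\theta$ and, for part (b), $w$, such that the following holds whenever $N\ge3k$ and $N\ge CLk\log(N/k)$.*

*There are a matrix $A$ with $n=2N$ columns, $m\le n/\ell$ rows, $\sigma_m^2=\ell$, $\sigma_1^2=L$ and $\delta_{3k}\le\delta$, and a set $B$ of $n/2$ indices, for which NDRTP started at zero has $S\not\subseteq S^{(p)}$ for all $p$ in each of the following cases.*

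*(a) The parameters are arbitrary, and $x\ge0$ is any signal with $|S|=k$ and $S\subseteq B$.*

*(b) The parameters are $\lambda$ and $\varepsilon$, the nonzero entries of $x$ lie in $[1,2]$, and $S$ belongs to a fixed family containing a fraction at least $1-k^2/n-\exp(-k/18)$ of all $k$-element sets.*

*In particular, $\|x^{(p)}-x\|\ge\min_{i\in S}x_i$ for all $p$.*

*Proof.* Take (11) with $J=J_0$, $\gamma=0$ and $\eta\le\delta$ to be specified. Each block of $G$ equals
$$w\begin{pmatrix}1-\nu&\nu\\ \nu&1+\nu\end{pmatrix},\qquad \frac12<\nu<\frac1{\sqrt2}.$$
Let $B$ consist of the first index of each block, and write $i'$ for the other index in the block of $i$. Let $\Omega$ be the union of the blocks that meet $S\cup S^{(p)}\cup S^{(p+1)}$.

(a) Choose $\eta<(2\nu-1)/16$. This inequality persists when $\varepsilon$ decreases, so below $w$ and $\nu$ may refer to the parameters of the current iteration.

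Suppose that $z\ne0$, as is the case for $p=0$. Let $z'$ be obtained by moving each entry $z_i$ to position $i'$. Recall that $u=x^{(p)}+Mh$, where $x^{(p)}$ is nonnegative and vanishes on $\operatorname{supp}(z)$. By (12),
$$\langle u^+,z'\rangle\ge w(\nu-8\eta)\|z\|^2>w(1-\nu+8\eta)\|z\|^2\ge\langle u^+,z\rangle.$$
Hence $u_{i'}^+>u_i^+$ for some $i\in S$. Since $i'\notin S$, we have $S^{(p+1)}\ne S$. Both sets have $k$ elements, so $S\not\subseteq S^{(p+1)}$, and induction applies.

(b) Consider the sets $S$ that contain at most one index of each block and at least $k/3$ indices of $B$. A uniformly random $k$-element set violates the first condition with probability at most $\binom k2/(n-1)\le k^2/n$. Given the first condition, $|S\cap B|$ is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality, the second condition then fails with probability at most $\exp(-k/18)$.

Fix such an $S$, and put
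$$P=(S\cap B)\setminus S^{(p)},\qquad q_p=|P|,\qquad j_p=|S\setminus S^{(p)}|.$$
We show by induction that $0<j_p\le3q_p$. This holds for $p=0$.

Let $\bar u:=x_{S^{(p)}}+Gz\ge0$. We have $u-\bar u=(z-h)+(Mh-Gz)$ and $\beta\le1$, so (12) gives
$$\|(u^+-\bar u)_\Omega\|\le6\eta\|z\|\le12\eta\sqrt{j_p}.$$
Since $1\ge\beta\ge w(1+\nu)$, the entries of $\bar u$ satisfy
$$
\begin{aligned}
\bar u_i&\ge\tfrac32w &&\text{for } i\in S\setminus P,\\
\bar u_i&\le2\nu w\le\sqrt2\,w &&\text{for } i\notin S\setminus P,\\
\bar u_{i'}-\bar u_i&\ge(2\nu-1)w &&\text{for } i\in P.
\end{aligned}
$$
Put $g=\frac w2\min\{0.08,\,2\nu-1\}$, and choose $\eta\le g/50$. The set $E:=\{i\in\Omega:|u_i^+-\bar u_i|\ge g\}$ then satisfies
$$|E|\le144\eta^2j_p/g^2\le j_p/15\le q_p/5.$$

Every $i\in S\setminus(P\cup E)$ belongs to $S^{(p+1)}$. Otherwise, every selected entry of $u^+$ would exceed $\frac32w-g\ge\sqrt2\,w+g$. All $k$ selected indices would then lie in $(S\setminus P)\cup E$, which has at most $k-q_p+|E|<k$ elements.

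Next let $Q=P\cap S^{(p+1)}$. If $i\in Q$ and $i,i'\notin E$, then $u_{i'}^+>u_i^+$, so $i'$ is selected too. The sets $S\setminus P$, $Q$ and $\{i':i\in Q\}$ are disjoint, and all but at most $|E|$ of their elements are selected. Thus
$$k\ge(k-q_p)+2|Q|-|E|,\qquad\text{so}\qquad |Q|\le\tfrac35q_p.$$
Therefore $q_{p+1}\ge\frac25q_p>0$ and $j_{p+1}\le q_{p+1}+|E|\le3q_{p+1}$, which completes the induction. ∎

**Remark 4.3.** With the least admissible $N$ and a fixed constant $C$, these matrices have $O((L/\ell)\,k\log(n/k))$ rows. For bounded $L/\ell$, this is the usual order for restricted isometries.

The construction also shows that taking more measurements can destroy recovery. Let $L\ge6$, $\varepsilon\le L/200$, and let $\eta$ be small. If both channels are sampled equally ($\ell=L$), Corollary 3.5 gives recovery of every nonnegative $k$-sparse signal. If the first channel is sampled six times as densely ($\ell=L/6$), the same RIC bound holds, but $(L+\varepsilon)/(\ell+\varepsilon)>5.85$ and Theorem 4.2 applies.

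We next show that (10) is sharp for every $s\le k$, and that NDRT also needs a spectral restriction under every stepsize rule. Rank-one perturbations along a vector with two levels were used for $\ell_p$-minimization by Davies and Gribonval [11]. Here such a perturbation is placed in $M$, while $A$ remains nearly isometric on sparse vectors.

**Theorem 4.4.** *Let $1\le\ell\le L$, $1\le s\le k$ and $\delta>0$. Put $K=k$ for NDRTP and $K=2k$ for NDRT, and suppose that $\theta>\sqrt{K/(K+s)}$. Then there are a matrix with $\sigma_m^2=\ell$, $\sigma_1^2=L$ and $\delta_{3k}\le\delta$, and a nonnegative signal $x$ with $|S|=s$, such that all iterates of the algorithm, started at zero with arbitrary parameters, vanish on $S$.*

*Proof.* Let $d=s+K$, and partition the first block into sets $S$ and $F$ of sizes $s$ and $K$. Put
$$c=\sqrt{\frac K{K+s}},\qquad b=\sqrt{\frac{1-c}{2K}}.$$
Let $v\in\mathbb R^d$ be the unit vector with entries $\sqrt{(1+c)/(2s)}$ on $S$ and $-b$ on $F$. Take (11) with $J=I-2vv^\top$, $\gamma=0$, and $\eta\le\delta$ so small that
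$$16\eta\sqrt s<\theta/c-1,\qquad 2\eta<\theta b^2. \tag{13}$$
These inequalities persist when $\varepsilon$ decreases.

Let $x$ be the indicator vector of $S$. Within the first block, $Jx$ equals $-c$ on $S$ and $1/c-c$ on $F$. Hence $Gx$ equals $w(1-\theta c)>0$ on $S$, exceeds this value by $w(\theta/c-1)$ on $F$, and vanishes elsewhere.

For NDRTP, suppose that $S^{(p)}\subseteq F$, so that $z=x$. By (12), every entry of $Mh-Gx$ has magnitude at most $8w\eta\sqrt s$. Since $x^{(p)}\ge0$ is supported in $F$, (13) shows that the entries of $u$ on $F$ are positive and exceed all other entries. Thus $S^{(p+1)}=F$.

For NDRT, suppose that $x^{(p)}\ge0$ is $k$-sparse and supported in $F$, and let $h=x-x^{(p)}$. Extending $v$ by zeros, we have
$$Gh=Gx-\beta x^{(p)}-2w\theta b\,\|x^{(p)}\|_1\,v.$$
The set $F\setminus\operatorname{supp}(x^{(p)})$ has at least $k$ elements. On this set, the entries of $Gh$ exceed both zero and every entry outside $F$ by at least
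$$w\big(\theta/c-1+2\theta b^2\|x^{(p)}\|_1\big).$$
By Lemma 4.1, every entry of $(M-G)h$ has magnitude at most $2w\eta(\sqrt s+\|x^{(p)}\|_1)$. By (13), this is less than half of the displayed gap. Hence $x^{(p+1)}$ is again supported in $F$. ∎

For $s=k$, the condition for NDRT reads $(L+\varepsilon)/(\ell+\varepsilon)>5+2\sqrt6$. Thus, when $L\gg\ell$, both algorithms need $\varepsilon$ of order $L$.

### 4.3 The critical RIC for constant stepsizes

Fix $k,\ell,L,\lambda$ and $\varepsilon$. Let $\delta^*$ be the supremum of all $\delta\in[0,1]$ with the following property: whenever $\ell\le\sigma_m^2\le\sigma_1^2\le L$ and $\delta_{3k}<\delta$, NDRTP converges to every nonnegative $k$-sparse signal from every initial point.

**Theorem 4.5.** *Let $2\le\ell\le L$, $k\ge2$ and $\lambda,\varepsilon>0$, and put*
$$\mu:=\frac{\min\{1,w\}-\sqrt2\,w\theta}{\max\{1,w\}}.$$
*Then*
$$(\sqrt2-1)\mu^+\le\delta^*\le2\mu^+.$$
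*In particular, $\delta^*>0$ if and only if (2) holds and*
$$\lambda(L-\ell)<\sqrt2\,(L+\varepsilon)(\ell+\varepsilon). \tag{14}$$

*Proof.* For the lower bound, let $0\le\delta<(\sqrt2-1)\mu$. Note that $\mu\le1$ and $\sqrt2\,w\theta/\max\{1,w\}\le1-\mu$. Hence (7) with $s=k$ follows from
$$\frac{\sqrt2\,\delta}{\sqrt{1-\delta^2}}+(1-\mu)\delta\le\big(\sqrt2+\sqrt2\,\delta^2+1-\mu\big)\delta\le(\sqrt2+1)\delta<\mu.$$

The upper bound is trivial if $\mu\ge1/2$. Otherwise, take any $t\in(\mu^+,1/2)$ and set $\gamma=\sqrt2\,t$. We first work in a single block, with $\Gamma$ and $G$ in place of $A^\top A$ and $M$. The least squares solution $\bar x$ on a set $T$ is then determined by $(\Gamma(x-\bar x))_T=0$, and $u=\bar x+G(x-\bar x)$.

*Case 1: $w\le1$.* Here $\mu=w(1-2\nu)$. Take $J=J_0$, $x=(1,0)$ and $T=\{2\}$. With $f=(1-2t^2)/(1+t)$, we get
$$\bar x=\Big(0,\frac t{1+t}\Big),\qquad \Gamma(x-\bar x)=(f,0),\qquad u=\bar x+wf\,(1-\nu,\ \nu).$$
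Thus $u_2>0$ and
$$u_2-u_1=\frac{t-(1-2t^2)\mu}{1+t}>0.$$
The wrong support $T$ is selected again.

*Case 2: $w>1$.* Here $\mu=1/w-2\nu$. Take
$$J=\begin{pmatrix}0&J_0\\J_0&0\end{pmatrix},\qquad x=(1,0,1,0),\qquad T=\{2,3\}.$$
With $f=(1-2t^2)/(1-t^2)$, we get
$$\bar x=\frac{(0,\ t^2,\ 1-t-t^2,\ 0)}{1-t^2},\qquad \Gamma(x-\bar x)=f\,(1,0,0,t),$$
$$u=\bar x+wf\,(1+\nu t,\ \nu t,\ -\nu,\ t+\nu).$$
Since $0<t<1/2$, we have $0<\bar x_2<tf$ and $0<\bar x_3<f$. Consequently $u_4>0$ and
$$u_1-u_4=wf(1-\nu)(1-t)>0,\qquad u_4-u_2>(w-1)tf>0,\qquad u_4-u_3>wf(t-\mu)>0.$$
The next support is therefore $\{1,4\}$. The permutation $(1\,3)(2\,4)$ preserves $J$ and $x$, so the supports $\{2,3\}$ and $\{1,4\}$ alternate forever.

We now transfer both examples to the matrix (11). Place the example in the first block. Enlarge $S$ and $T$ to size $k$ by adding common indices from other blocks. At these indices, give $x$ and $\bar x$ a common value larger than every entry of $u$ above.

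By Lemma 4.1, the least squares solution for $A$ on each of the supports above is within $O(\eta)$ of the model solution. For small $\eta$ it is positive on that support, so it equals the result of the pursuit step. The resulting vector $u$ is entrywise within $O(\eta)$ of its model value, with constants independent of $N$. All the strict inequalities therefore persist, and NDRTP started at this least squares solution never selects $S$.

Hence $\delta^*\le\gamma+2\eta$. Letting $\eta\to0$ and $t\to\mu^+$ gives $\delta^*\le\sqrt2\,\mu^+$.

Finally, $\mu>0$ holds exactly when $\theta<1/\sqrt2$ and $\beta-\alpha=2w\theta<\sqrt2$. These are (2) and (14). ∎

The empirical stepsize proposed in [1] is an estimate of $\sigma_1^2$. For $\lambda=L$ and $\varepsilon\to0$, condition (14) becomes $L/\ell<1+\sqrt2$. Thus this stepsize tolerates less spectral spread in the worst case than the stepsizes in (1).

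We finish by showing that (5) is sharp. The proof exhibits a spurious fixed point, of the kind studied for iterative hard thresholding in [12].

**Theorem 4.6.** *Let $2\le\ell\le L$, $k\ge1$ and $0<\delta<1$, and suppose that (5) is strictly reversed. Then there are a matrix with $\sigma_m^2=\ell$, $\sigma_1^2=L$ and $\delta_{3k}\le\delta$, and a nonnegative $k$-sparse $x$, for which NDRT has a fixed point different from $x$.*

*Proof.* Choose $\gamma\in(0,\delta)$ such that $a=\alpha(1-\gamma)$ and $b=\beta(1+\gamma)$ satisfy $1/a-1/b>2$. Let $J$ exchange two coordinates. A block of $G$ then has eigenvalue $b$ on $(1,1)$ and eigenvalue $a$ on $(1,-1)$. For
$$x=\tfrac12\big(\tfrac1a+\tfrac1b,\ 0\big),\qquad \bar x=\tfrac12\big(0,\ \tfrac1a-\tfrac1b\big),\qquad T=\{2\},$$
we have $G(x-\bar x)=(1,0)$ and $\bar x_2>1$.

Enlarge $x$, $\bar x$ and $T$ as in the preceding proof, and take (11) with $\eta\le(\delta-\gamma)/2$. Let $\tilde x$ be supported on $T$ and solve $(M(x-\tilde x))_T=0$. By Lemma 4.1, $\tilde x=\bar x+O(\eta)$, and $M(x-\tilde x)$ is entrywise within $O(\eta)$ of $G(x-\bar x)$.

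For small $\eta$, the entries of $\tilde x$ on $T$ are therefore positive and exceed every entry of $M(x-\tilde x)$. Thus $\tilde x$ is a fixed point of NDRT, and $\tilde x_1=0\ne x_1$. ∎

## 5 Conclusion

The requirement of nearly equal singular values in the analysis of NDRTP can be replaced by (2), and the constant $3+2\sqrt2$ cannot be increased by any RIC bound or stepsize rule. For widely spread spectra, the condition $\varepsilon>\sigma_1^2$ of [2] is therefore necessary, up to a constant factor, for both NDRT and NDRTP. These are worst-case statements over matrices with given spectral bounds, and they do not exclude better behavior for particular ensembles such as Gaussian matrices. The exact value of $\delta^*$, the equality case of (10) under arbitrary parameters, and the exact threshold of NDRT under arbitrary parameters are not determined here.
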